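# The Limits of Compliance-Robust Fairness: A Dichotomy for Multiple Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic advice is compliance-robustly fair if no pattern of selective compliance makes a human's decisions less fair than they were without it. For equality of opportunity between two groups, Ge, Bastani and Bastani showed that whenever the loss-minimizing policy is fair, some advice is at once fair, performance-improving and compliance-robust. We determine the linear fairness criteria to which this guarantee extends. They are exactly those that equalize statistics of disjoint groups. For every other criterion, it fails under every continuous measure of unfairness. Under every Lipschitz measure, selective compliance can then multiply unfairness by at least the square root of the golden ratio, and this constant is sharp. The failure occurs for equalized odds and for two protected attributes. Even when the loss is the ordinary error rate, the factor under the best norm is unbounded for equalized odds and is $m^{(1/2+o(1))m}$ for $m$ balanced attributes. In contrast, we construct a measure under which any two of the three goals can always be met.

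## 1. Introduction

Risk assessments in courts, banks and hospitals are usually given to a person who may follow or ignore them. The fairness of the final decisions therefore depends on the cases in which the advice is followed. Ge et al. (2023) proposed that advice should be *compliance-robustly fair*, meaning that no choice of these cases increases unfairness. Their Theorem 3 is an encouraging possibility result. If the loss-minimizing policy is fair, then every unfair human can be given advice that is fair in isolation, more accurate than the human, and compliance-robust.

However, that theorem concerns one constraint, equality of two true positive rates. An audit typically also checks false positive rates, or checks sex as well as race. Ge et al. remark that their results carry over to an attribute with several classes, but it is not known how much further they go. With several constraints, one must also decide how to combine the gaps into one measure of unfairness. A counterexample for the largest gap, say, might only show that this measure was a poor choice.

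We answer the question for all linear criteria and all continuous measures. The guarantee extends if and only if the criterion can be written as parity among disjoint groups, possibly within separate strata. There are also no near misses. Over Lipschitz measures, the best achievable bound on the growth of unfairness is either $1$ or at least $\sqrt{\tau}\approx1.272$, where $\tau=(1+\sqrt5)/2$. Equality of opportunity within three overlapping age bands attains $\sqrt\tau$.

Next, we ask how large the failure can be when the loss is the misclassification rate and the measure may be tailored to the population. For equalized odds, it is unbounded with only four types of individuals. For $m$ balanced attributes, we determine it up to a factor $O(m^2)$. Both lower bounds persist, up to a factor of two, if the advice need only halve the human's unfairness.

Lastly, we show that the conflict needs all three goals. Every linear criterion has a natural measure, the fraction of the largest feasible disparity, under which each pair of goals is achievable.

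### 1.1. Related Literature

Ge et al. (2023) give two negative results. Their Theorem 4 shows that, for many criteria, *some* advice that is at least as fair as the human is not robust. Our lower bounds apply to *all* fair advice that improves performance. Their Proposition 1 gives an instance where the three goals conflict, but there every fair policy is less accurate than the human, whether or not it is robust. In our instances the optimal policy is fair. The same feature separates our results from the incompatibilities of Kleinberg et al. (2016) and Chouldechova (2017).

Morgan and Pass (2019) and Gillis et al. (2021) study how a human's response can undo the fairness of a tool. Alur et al. (2024) obtain accuracy guarantees under noncompliance. Dwork and Ilvento (2019) and Blum et al. (2018) show that fairness can be lost when fair rules are combined. These works do not classify the criteria that admit robust advice. Our linear formulation of fairness follows Agarwal et al. (2018).

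The closest quantitative result is due to Derhake et al. (2025). They show that the distance to multiaccuracy can exceed the worst group's bias by a factor exponential in the number of groups. Their construction uses a Fibonacci recurrence, and the base of their exponential is also $\sqrt\tau$. They compare two specified measures as the number of groups grows. Here the constant arises from three fixed constraints and is an exact minimum over criteria and measures.

Our tools include conformal decompositions (Rockafellar 1969), the joint spectral radius (Rota and Strang 1960), standard arguments about matroid minors (Oxley 2011), and the ill-conditioned matrices of Alon and Vũ (1997). Multiplying ratios around a cycle to defeat every rescaling is an idea from the theory of circuit imbalances (Dadush et al. 2020, Ekbatani et al. 2021). Our boundary differs from theirs: the example attaining $\sqrt\tau$ is totally unimodular, so it has no circuit imbalance.

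## 2. Problem Formulation

**Human-AI decision-making.** An individual has a type $x$, protected attributes $a$, and an outcome $y\in\{0,1\}$. The *profile* $\omega=(x,a)$ lies in a finite set $\Omega$, and $\mathbb P(x,a,y)>0$ throughout. A policy $\pi\in\Pi=[0,1]^\Omega$ gives the probability of the decision $\hat y=1$. Given a human policy $\pi_H$, advice $\pi_A$, and a compliance function $c:\Omega\to\{0,1\}$, the joint policy $\pi_C$ equals $\pi_A$ where $c=1$ and $\pi_H$ elsewhere.

**Fairness.** A *linear criterion* is a nonzero linear map
$$G\pi=\sum_{\omega\in\Omega}\pi(\omega)v_\omega\qquad\text{with}\qquad G\mathbf 1=0.$$
We call $G\pi$ the *gap* of $\pi$, and we call $\pi$ *fair* if $G\pi=0$. Let $V$ be the span of the columns $v_\omega$. With two groups, equality of opportunity has $v_{(x,a)}=(2a-1)\mathbb P(x\mid a,y=1)$. Equalized odds adds a second coordinate for $y=0$ (Hardt et al. 2016).

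**Definition 1.** A *measure* is a continuous function $\varphi:\Pi\to[0,\infty)$ that vanishes exactly on the fair policies. It is a *norm measure* if $\varphi(\pi)=N(G\pi)$ for a norm $N$ on $V$. Advice is *compliance-robust* if $\varphi(\pi_C)\le\varphi(\pi_H)$ for every $c$.

A measure may depend on the population, and on the whole policy rather than only its gap.

**Performance.** We use the monotonicity condition of Ge et al. (2023, Assumption 3). A loss $L$ with minimizer $\pi_*$ is *admissible* if $L(\pi)<L(\pi')$ whenever $\pi\ne\pi'$ and $\pi$ lies coordinatewise between $\pi_*$ and $\pi'$. One example is
$$L(\pi)=\sum_\omega w_\omega\big(\pi(\omega)-\pi^\circ(\omega)\big)^2,\qquad w_\omega>0,\quad\pi^\circ\in(0,1)^\Omega. \tag{1}$$
Up to an additive constant, this is the expected squared error with positive costs that depend on $(\omega,y)$.

**Definition 2.** The *amplification* of a measure is
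$$\rho(\varphi)=\sup_{L,\,\pi_H}\ \inf_{\pi_A}\ \max_c\ \frac{\varphi(\pi_C)}{\varphi(\pi_H)}.$$
Here $L$ ranges over admissible losses whose minimizer is fair, $\pi_H$ over unfair policies, and $\pi_A$ over fair policies with $L(\pi_A)<L(\pi_H)$.

The advice $\pi_*$ is always eligible, and $c\equiv0$ shows that $\rho(\varphi)\ge1$. If $\rho(\varphi)>1$, then in some instance no advice meets all three goals. Theorem 3 of Ge et al. gives $\rho(\alpha)=1$, where $\alpha$ is the absolute difference of two true positive rates. (Their additional hypothesis on the direction of the human's errors is automatic when $\pi_*$ is fair and $\pi_H$ is not.)

## 3. Characterization of Criteria That Admit Robust Advice

We first describe the criteria for which the guarantee survives.

**Definition 3.** A criterion is *disjoint* if there are linear functionals $\mu_1,\dots,\mu_n$ on $\mathbb R^\Omega$ with pairwise disjoint, possibly empty, supports, and a partition of $\{1,\dots,n\}$ into blocks, such that
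$$Gf=0\iff \mu_i(f)=\mu_j(f)\text{ whenever }i\text{ and }j\text{ share a block}.$$

In words, each profile enters at most one of the statistics to be equalized.

**Theorem 1.** *Let $G$ be a linear criterion.*

*(i) If $G$ is disjoint, let $\varphi(\pi)$ be the largest difference $|\mu_i(\pi)-\mu_j(\pi)|$ within a block. For every admissible loss with a fair minimizer and every unfair human, some advice is fair, performance-improving and compliance-robust. In particular, $\rho(\varphi)=1$.*

*(ii) If $G$ is not disjoint, then $\rho(\varphi)>1$ for every measure, and $\rho(\varphi)\ge\sqrt\tau$ for every Lipschitz measure.*

*(iii) Some criterion that is not disjoint has a norm measure with $\rho(\varphi)=\sqrt\tau$.*

The proofs for this section are in Appendix A.1. A numerical bound in (ii) needs some condition on scale, because $\rho(\varphi^\epsilon)=\rho(\varphi)^\epsilon$.

For intuition, call $B\subseteq\Omega$ a *basis* if its columns form a basis of $V$. Suppose the human errs only on $B$, and errors elsewhere are costly. Fair advice must then correct essentially every error. By accepting only some corrections, the human applies to the gap one of the projections
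$$P_{B,J}:\ \sum_{\omega\in B}e_\omega v_\omega\ \longmapsto\ \sum_{\omega\in J}e_\omega v_\omega\qquad(J\subseteq B).$$
Let $\mathcal P$ be the set of these projections. The next two lemmas show that $\mathcal P$ captures the problem. We write $e_J$ for $e$ with its coordinates outside $J$ set to zero.

**Lemma 1.** *If $\pi_*$ is fair and $\pi_H$ is unfair, there is fair advice between $\pi_*$ and $\pi_H$ such that $G\pi_C\in\operatorname{conv}\{PG\pi_H:P\in\mathcal P\}$ for every $c$.*

**Lemma 2.** *Let $\pi^\circ\in(0,1)^\Omega$ be fair, and let $e\ne0$ be supported on a basis $B$, with $\pi^\circ+e\in\Pi$. Then $\varphi(\pi^\circ+e_J)\le\rho(\varphi)\,\varphi(\pi^\circ+e)$ for every measure $\varphi$ and every $J\subseteq B$.*

Thus a norm measure has amplification exactly $\max_{P\in\mathcal P}\|P\|_N$. The infimum of this quantity over norms is the joint spectral radius of $\mathcal P$ (Rota and Strang 1960). The main step is the following algebraic fact.

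**Lemma 3.** *If $G$ is not disjoint, some product of four members of $\mathcal P$ has a real eigenvalue $\lambda\ge\tau^2$.*

Repeating these four projections gives a chain of humans, each obtained from the previous one by selective compliance. The chain leads from an arbitrarily small gap to a fixed one, so every measure must increase somewhere along it.

Theorem 1 settles the standard criteria as follows.

**Corollary 1.**

*(a) Equality of opportunity across the classes of one attribute is disjoint.*

*(b) Consider equalized odds for two groups, and suppose $\mathbb P(x\mid a,y=1)/\mathbb P(x\mid a,y=0)$ takes $n\ge4$ values. The criterion is not disjoint, and every norm measure has $\rho(\varphi)\ge n/5$.*

*(c) Consider equality of opportunity for each of two binary attributes, and let $q_j=\mathbb P(a_j=1\mid y=1)$. If $q_1\notin\{q_2,1-q_2\}$, the criterion is not disjoint.*

Parts (b) and (c) hold for every population satisfying the stated conditions.

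## 4. Amplification under the Misclassification Loss

Theorem 1 asks one measure to serve every admissible loss, as $\alpha$ does. We now fix $L(\pi)=\mathbb P(\hat y\ne y)$, let the measure be any function of the gap chosen with knowledge of this loss, and also allow approximately fair advice.

**Definition 4.** Let $K>1$. A population is *$K$-hard* if $L$ is admissible, $\pi_*$ is fair, and both of the following hold.

- (a) For every norm measure there is an unfair human with this property. For every $\gamma\in(0,1]$, all advice with $L(\pi_A)\le L(\pi_H)$ and $\varphi(\pi_A)\le(1-\gamma)\varphi(\pi_H)$ admits a compliance function with $\varphi(\pi_C)\ge\gamma K\varphi(\pi_H)$.
- (b) For every measure that depends only on the gap, some human has no fair, compliance-robust advice with $L(\pi_A)\le L(\pi_H)$.

For the human in (a), robust advice that does not hurt accuracy can remove at most a fraction $1/K$ of the unfairness.

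Call a binary attribute *balanced* if its two values are equally likely given $y=1$. Let $\chi_m$ be the largest absolute entry of the inverse of an invertible $m\times m$ matrix with entries $\pm1$.

**Theorem 2.**

*(i) For every $K>1$, equalized odds has a $K$-hard population with four types and two identically distributed groups.*

*(ii) Consider equality of opportunity for each of $m$ balanced binary attributes. For large $m$, some population is $(2\chi_m-1)/4$-hard. Conversely, in every such population the largest-gap measure has amplification at most $m^2\chi_m$. Both bounds are $m^{(1/2+o(1))m}$.*

The proof is in Appendix A.2. To illustrate (i), a quarter of each group are borderline cases, whose probability of $y=1$ is $(1\pm\eta)/2$. Suppose the human decides the borderline cases of one group wrongly and is otherwise optimal. The mistakes nearly cancel, so both gaps have size $\eta/4$. Yet any fair advice that is at least as accurate can be followed selectively so that one gap is at least $1/16$, however small $\eta$ is. A tailored measure can excuse this particular human, and the proof then defeats it with a second one.

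One cannot both fix an arbitrary loss and allow arbitrary measures. For a fixed loss (1), let $\varphi$ be the $w$-weighted Euclidean distance to the set of fair policies. The nearest fair policy $\pi_A$ is robust, since $\varphi(\pi_C)\le\|\pi_C-\pi_A\|_w\le\|\pi_H-\pi_A\|_w$. It also improves performance, because it is the projection of $\pi_H$ onto a convex set containing $\pi_*$.

## 5. Any Two of the Three Goals Are Compatible

Let $Z=G\Pi$ be the set of feasible gaps. It is compact and convex, it spans $V$, and it is symmetric because $G(\mathbf 1-\pi)=-G\pi$. Hence
$$\alpha_Z(\pi)=\min\{t\ge0:G\pi\in tZ\}$$
is a norm measure. It expresses a gap as a fraction of the largest feasible gap in the same direction, and it can be computed by linear programming. In the setting of Ge et al., $Z=[-1,1]$ and $\alpha_Z=\alpha$.

**Theorem 3.** *Let $G$ be any linear criterion and let $\pi_H$ be unfair. Put $t=\alpha_Z(\pi_H)$, and choose $u\in\Pi$ with $G\pi_H=tGu$. Under $\alpha_Z$:*

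*(i) Every policy with $-tu\le\pi_A-\pi_H\le t(\mathbf 1-u)$ is compliance-robust.*

*(ii) The advice $\pi_A=\big(\pi_H+t(\mathbf 1-u)\big)/(1+t)$ is fair and compliance-robust.*

*(iii) If $L$ is admissible and $\pi_*$ is fair, some compliance-robust advice has $L(\pi_A)<L(\pi_H)$.*

***Proof.*** For (i), the difference $\pi_C-\pi_H$ obeys the same bounds. Hence $u'=u+(\pi_C-\pi_H)/t$ is a policy, and $G\pi_C=tGu'\in tZ$.

For (ii), $\pi_A$ is a convex combination of policies, and its gap is $(tGu-tGu)/(1+t)=0$. Also, $u+(\pi_A-\pi_H)/t=\mathbf 1-\pi_A$ is a policy, which is the condition in (i).

For (iii), $Gu$ lies on the boundary of $Z$, so some linear functional has $\psi(Gu)=\max_Z\psi>0$. Then $u(\omega)=1$ where $\psi(v_\omega)>0$, and $u(\omega)=0$ where $\psi(v_\omega)<0$. Since
$$\sum_\omega\psi(v_\omega)\big(\pi_H(\omega)-\pi_*(\omega)\big)=t\,\psi(Gu)>0,$$
some term is positive. A small move toward $\pi_*$ at that profile satisfies (i) and lowers the loss. $\square$

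The remaining pair, fairness and performance, is achieved by $\pi_*$. So every criterion that is not disjoint has an instance in which, under $\alpha_Z$, any two goals can be met but not all three.

## 6. Conclusion

When the optimal policy is fair, advice can be guaranteed to be fair, performance-improving and compliance-robust exactly when the criterion compares disjoint groups. This has a direct consequence for design. Equalizing one rate across all race-by-sex cells admits the guarantee, while the weaker requirement of equalizing it by race and by sex separately generally does not. For equalized odds, fair and robust advice always exists under $\alpha_Z$, but it may have to be less accurate than the human. Our lower bounds are worst-case over human policies. How large the amplification is for observed decision-makers remains an empirical question.

## Appendix A. Theoretical Results

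### A.1. Proof of Results in Section 3

***Proof of Lemma 1.*** Let $g=G\pi_H$. Let $\mathcal C$ be the cone of vectors whose nonzero coordinates have the same sign as the corresponding coordinates of $\pi_H-\pi_*$. The polyhedron $\{e\in\mathcal C:Ge=g\}$ contains $\pi_H-\pi_*$ and, after changes of sign, is in standard form. Hence each of its vertices is supported on a basis, and
$$\pi_H-\pi_*=\sum_k\lambda_ke^k+f,$$
where the sum is a convex combination of vertices, $f\in\mathcal C$, and $Gf=0$.

Put $\pi_A=\pi_*+f$. All terms lie in $\mathcal C$, so $\pi_A$ is between $\pi_*$ and $\pi_H$, and it is fair. With $J=\{\omega:c(\omega)=0\}$, we have $G\pi_C=\sum_k\lambda_kGe^k_J$. Each $Ge^k_J$ equals $Pg$ for some $P\in\mathcal P$. $\square$

***Proof of Lemma 2.*** Take $\pi_H=\pi^\circ+e$, which is unfair because the columns of $B$ are independent. Use the loss (1) with weight $1$ on $B$ and weight $k$ elsewhere.

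If $\pi_A$ is fair and $L(\pi_A)\le L(\pi_H)=\|e\|_2^2$, then $|\pi_A-\pi^\circ|\le\|e\|_2/\sqrt k$ outside $B$. The equation $G(\pi_A-\pi^\circ)=0$ determines the coordinates in $B$ as a fixed linear function of the others. So all eligible advice lies within $O(k^{-1/2})$ of $\pi^\circ$.

If the human complies exactly outside $J$, then $\pi_C$ lies within $O(k^{-1/2})$ of $\pi^\circ+e_J$. Let $k\to\infty$ and use the continuity of $\varphi$. $\square$

***Proof of Lemma 3.*** Choose $E\subseteq\Omega$ with one representative for each line spanned by a nonzero column. A *relation* is a vector $r\in\mathbb R^E$ with $\sum r_\omega v_\omega=0$. A *circuit* is a minimal dependent subset of $E$. Every circuit $C$ has at least three elements and supports a relation $r^C$ that is unique up to scale. The relations supported in any set are spanned by those of its circuits.

*Step 1: Two circuits intersect.* Collecting parallel columns gives $Gf=\sum_{\omega\in E}\nu_\omega(f)v_\omega$, where the functionals $\nu_\omega$ have disjoint supports. Suppose the circuits are pairwise disjoint. Then $Gf=0$ if and only if $\nu_\omega(f)/r^C_\omega$ is constant on each circuit $C$, and $\nu_\omega(f)=0$ for each $\omega$ in no circuit. Make each circuit a block, and pair each remaining $\nu_\omega$ with a zero functional. This shows that $G$ is disjoint, a contradiction.

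*Step 2: A minimal pair.* Choose distinct intersecting circuits $C_1,C_2$ whose union $S$ is as small as possible. Let $\mathcal R$ be the space of relations supported in $S$. We claim that $\dim\mathcal R=2$.

Otherwise, pick $\omega\in C_2\setminus C_1$. The relations supported in $S\setminus\{\omega\}$ have dimension at least two, so that set contains a circuit $C_3\ne C_1$. Since $C_2\setminus C_1$ is independent, $C_3$ meets $C_1$. This contradicts minimality.

Each coordinate in $S$ is a nonzero functional on the plane $\mathcal R$. Partition $S$ into classes of proportional coordinates. A nonzero relation vanishes on at most one class, and the circuits in $S$ are exactly the complements of the classes. Since $C_1$ and $C_2$ intersect, there are at least three classes.

*Step 3: Passing to a quotient.* Let $R\subseteq S$ meet at least two classes. Let $W$ and $U$ be the spans of the columns of $S$ and of $S\setminus R$. The relations among the images in $W/U$ of the columns of $R$ are the restrictions of $\mathcal R$ to $R$. These again form a plane.

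Suppose $B'\subseteq R$ gives a basis of $W/U$, and let $J\subseteq B'$. Add a basis of $U$ from $S\setminus R$, and extend the result to a basis $B$ of $V$. Then $P_{B,J}$ preserves $W$, vanishes on $U$, and induces the projection $P_{B',J}$ on $W/U$. An eigenvalue of a product of induced maps is an eigenvalue of the original product. It therefore suffices to work in $W/U$.

*Step 4: At least four classes.* Let $R$ contain one element from each of four classes. We obtain pairwise independent vectors $u_1,\dots,u_4$ in a plane. Write $[ij]=\det(u_i,u_j)$. Projecting onto $u_2$ along $u_3$, and then onto $u_1$ along $u_4$, multiplies $u_1$ by
$$\frac{[13][24]}{[23][14]}.$$
The three terms of the identity $[12][34]-[13][24]+[14][23]=0$ are nonzero. So the largest in absolute value is at least twice the smallest. After relabeling, the multiplier has absolute value at least $2$. Applying both projections twice gives an eigenvalue of at least $4>\tau^2$.

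*Step 5: Exactly three classes.* Any two classes form a circuit, so at most one class is a singleton. Let $R$ contain one element of a smallest class and two elements of each other class. After rescaling, we obtain five vectors whose relations are generated by
$$z=b_1+b_2=d_1+d_2. \tag{2}$$
Every triple other than $\{z,b_1,b_2\}$ and $\{z,d_1,d_2\}$ is a basis.

Start from $pb_1-qd_1=pz-pb_2-qd_1$. Dropping $z$ in the basis $\{z,b_2,d_1\}$ leaves
$$-pb_2-qd_1=pb_1-(p+q)d_1-pd_2.$$
Dropping $d_2$ in the basis $\{b_1,d_1,d_2\}$ leaves $pb_1-(p+q)d_1$. So two projections send $(p,q)$ to $(p,p+q)$. By symmetry, two others send $(p,q)$ to $(p+q,q)$. Together they act by $\begin{pmatrix}2&1\\1&1\end{pmatrix}$, which has the eigenvalue $\tau^2$. $\square$

***Proof of Theorem 1.*** *(i)* The formula for $\varphi$ defines a seminorm on $\mathbb R^\Omega$ with kernel $\ker G$. Thus $\varphi$ is a norm measure, with some norm $N$.

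Let $e$ be supported on a basis, so that no nonzero element of $\ker G$ is supported in $\operatorname{supp}e$. We make two observations.

- The support of each $\mu_i$ contains at most one point of $\operatorname{supp}e$. Two such points would support a nonzero vector on which every $\mu_j$ vanishes.
- Each block contains an index with $\mu_i(e)=0$. Otherwise, $\operatorname{supp}e$ would support a vector with $\mu_i=1$ throughout that block and $\mu_j=0$ elsewhere.

Passing from $e$ to $e_J$ therefore replaces some values $\mu_i(e)$ by $0$, a value already present in their block. Hence $\|P\|_N\le1$ for all $P\in\mathcal P$, and the advice of Lemma 1 is robust. It lies between $\pi_*$ and $\pi_H$ and differs from $\pi_H$, so it has a smaller loss.

*(ii)* By Lemma 3, there are projections $P_n=P_{B_n,J_n}$ with period four and nonzero vectors $g_n$, for $n\in\mathbb Z$, such that
$$g_{n+1}=P_ng_n,\qquad g_{n+4}=\lambda g_n.$$
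Let $e^n$ be supported on $B_n$ with $Ge^n=g_n$, and define
$$h_n=\tfrac12\mathbf 1+\sum_{k<n}\big(e^k_{J_k}-e^k\big).$$
The series converges geometrically, and telescoping gives $Gh_n=g_n$. Scale the $g_n$ down so that $h_n$ and $h_n-e^n$ lie in $(0,1)^\Omega$ for all $n\le0$.

The policy $h_n-e^n$ is fair, so Lemma 2 gives $\varphi(h_{n+1})\le\rho(\varphi)\varphi(h_n)$ for $n<0$. Thus
$$0<\varphi(h_0)\le\rho(\varphi)^{4k}\varphi(h_{-4k}),\qquad \big\|h_{-4k}-\tfrac12\mathbf 1\big\|=O(\lambda^{-k}).$$
By continuity, $\varphi(h_{-4k})\to0$, which forces $\rho(\varphi)>1$. If $\varphi$ is Lipschitz, then $\varphi(h_{-4k})=O(\lambda^{-k})$, which forces $\rho(\varphi)^4\ge\lambda\ge\tau^2$.

*(iii)* Take two groups and five age brackets, uniformly distributed in each group given $y=1$. Require equality of opportunity within each of the bands $\{1,2\}$, $\{2,3,4\}$ and $\{4,5\}$. Up to signs and a scaling of the rows, the columns are
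$$(1,0,0),\quad(1,1,0),\quad(0,1,0),\quad(0,1,1),\quad(0,0,1).$$
This is the configuration (2), with $z=(0,1,0)$. By Step 5, no norm makes every projection a contraction. By the proof of (i), the criterion is not disjoint.

For $g=\beta_0z+\beta_1b_1+\beta_2b_2+\delta_1d_1+\delta_2d_2$, define
$$p=|\beta_1-\beta_2|,\qquad q=|\delta_1-\delta_2|,\qquad \bar p=\max(p,q),\qquad s=\max_{i,j\in\{1,2\}}|\beta_0+\beta_i+\delta_j|.$$
By (2), these are well-defined seminorms, and $s$ is a norm. With $r=\sqrt\tau$, put
$$N(g)=\max\Big\{p+q,\ \ r^2\bar p,\ \ rs,\ \ \frac{s+\bar p}{r}\Big\}.$$
Suppose $N(g)\le1$, and use primes for the values at $Pg$. By symmetry, there are two bases to check.

- *The basis $\{z,b_1,d_1\}$.* Here $p=|\beta_1|$ and $q=|\delta_1|$, so $p'\le p$ and $q'\le q$. If $z$ is kept, then $s'\le s$. Otherwise, $s'\le p+q$. In both cases $s'\le1$. The four terms of $N(Pg)$ are at most $1$, $1$, $r$ and $(1+r^{-2})/r=r$.
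- *The basis $\{b_1,b_2,d_1\}$.* Here $|\beta_1|,|\beta_2|\le s$ and $q=|\delta_1|$. Hence $p'\le\max(p,s)\le1/r$, $q'\le q$, and $s'\le\max(s,q)\le1/r$. Also, $p'+q'\le\max(p+q,s+\bar p)\le r$. The four terms are at most $r$, $r$, $1$ and $2/r^2<r$.

So $\|P\|_N\le r$ for every $P\in\mathcal P$. Lemma 1 gives $\rho(\varphi)\le\sqrt\tau$, and (ii) gives equality. $\square$

***Proof of Corollary 1.*** For (a), take the $\mu_i$ to be the true positive rates of the classes, in one block.

For the other parts, suppose $V$ is a plane in which the columns span at least four lines. Step 4 gives a product of projections with an eigenvalue above $1$. By the proof of Theorem 1(i), the criterion is not disjoint.

In (b), the columns span $n$ lines, one for each likelihood ratio. By John (1948), every norm on a plane satisfies $|g|\le N(g)\le\sqrt2\,|g|$ for some Euclidean norm. In that Euclidean structure, two of the lines meet at an angle $\theta\le180^\circ/n$. The projection onto one along the other has $\|P\|_N\ge1/(\sqrt2\sin\theta)\ge n/5$. Now apply Lemma 2.

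In (c), after scaling the rows, $v_{(x,a)}$ is a positive multiple of $(a_1-q_1,a_2-q_2)$. The lines from $(q_1,q_2)$ to the four corners of the unit square are distinct unless that point lies on a diagonal. $\square$

### A.2. Proof of Results in Section 4

Both constructions use two kinds of human. For the first, accuracy forces the advice to act on a set $S$. For the second, the constraint $0\le\pi_A\le1$ forces it to act on a set $T$.

**Lemma 4.** *Let $\pi_*$ be fair, and let $L(\pi)-L(\pi_*)$ be a positive multiple of $\sum_\omega w_\omega|\pi(\omega)-\pi_*(\omega)|$, with all $w_\omega>0$. Let $\Lambda=4K>4$. Suppose there are linear functionals $\xi,\zeta$ on $V$, sets $S,T\subseteq\Omega$, and an open neighborhood $O$ of $0$ in $V$ such that:*

1. *$|\xi(v_\omega)|\le w_\omega$ on $\Omega$, $\ |\zeta(v_\omega)|\ge\Lambda w_\omega$ on $S$, and $|\xi(v_\omega)|\ge\Lambda|\zeta(v_\omega)|$ on $T$.*
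2. *Every $g\in O$ is the gap of a policy that equals $\pi_*$ outside $S$.*
3. *For any prescribed values in $[0,1]$ outside $T$, every $g\in O$ is the gap of a policy with those values.*

*Then the population is $K$-hard.*

***Proof.*** Put $\Phi=\max(|\xi|,|\zeta|)$. By conditions 1 and 2, $\Phi$ is not identically zero. Write $\delta=\pi_A-\pi_H$. For a linear functional $\psi$, the largest and smallest values of $\psi(G\pi_C)$ differ by $\sum_\omega|\delta_\omega\psi(v_\omega)|$. Hence
$$\max_c|\psi(G\pi_C)|\ge\tfrac12\sum_\omega|\delta_\omega\psi(v_\omega)|. \tag{3}$$

We claim that every $g\in O$ with $\Phi(g)>0$ is the gap of a human for whom
$$L(\pi_A)\le L(\pi_H)\ \text{ and }\ \Phi(G\pi_A)\le(1-\gamma)\Phi(g)\quad\Longrightarrow\quad\max_c\Phi(G\pi_C)\ge\gamma K\Phi(g). \tag{4}$$

First suppose that $\Phi(g)=|\xi(g)|$. Take the human from condition 2. Since this human is optimal outside $S$, the loss constraint gives $\sum_{\omega\notin S}w_\omega|\delta_\omega|\le\sum_{\omega\in S}w_\omega|\delta_\omega|$. Therefore
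$$\gamma\Phi(g)\le|\xi(G\delta)|\le2\sum_{\omega\in S}w_\omega|\delta_\omega|\le\frac2\Lambda\sum_\omega|\delta_\omega\zeta(v_\omega)|.$$
Now (3) with $\psi=\zeta$ gives (4).

Otherwise, changing the sign of $\zeta$ if necessary, $\Phi(g)=\zeta(g)$. Take the human from condition 3 who, outside $T$, equals $0$ where $\zeta(v_\omega)>0$ and $1$ elsewhere. Then $\delta_\omega\zeta(v_\omega)\ge0$ outside $T$, while $\zeta(G\delta)\le-\gamma\Phi(g)$. Therefore
$$\gamma\Phi(g)\le\sum_{\omega\in T}|\delta_\omega\zeta(v_\omega)|\le\frac1\Lambda\sum_\omega|\delta_\omega\xi(v_\omega)|.$$
Now (3) with $\psi=\xi$ gives (4).

For Definition 4(a), choose a nonzero $g\in O$ that maximizes $\Phi/N$ over $V\setminus\{0\}$, and scale $N$ so that the maximum is $1$. Then $\Phi\le N$, with equality at $g$, and the requirement follows from (4).

For Definition 4(b), suppose every human has fair, robust advice with no larger loss. By compactness, there is an $\epsilon>0$ such that $\varphi(\pi)<\epsilon$ implies $G\pi\in O$. Choose a gap $g_0$ with $\Phi(g_0)>0$, small enough that its measure is below $\epsilon$. Applying (4) with $\gamma=1$ gives a gap $g_1$ with $\Phi(g_1)\ge K\Phi(g_0)$. By robustness, its measure is also below $\epsilon$, so $g_1\in O$. Iterating gives feasible gaps with $\Phi(g_n)\ge K^n\Phi(g_0)$. This is impossible, since $G\Pi$ is bounded. $\square$

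***Proof of Theorem 2.*** *(i)* Put $\Lambda=4K$ and $\eta=1/(2\Lambda^2)$. The two groups are equally likely. In each, the type $\theta$ takes the values $\pm\eta$ with probability $p_\theta=1/8$ each, and the values $\pm1/2$ with probability $p_\theta=3/8$ each. Let $\mathbb P(y=1\mid\theta,a)=(1+\theta)/2$. Then
$$v_{(\theta,a)}=(2a-1)\,p_\theta\,(1+\theta,\ 1-\theta).$$
The optimum $\pi_*=\mathbb 1[\theta>0]$ is fair, and the excess loss has weights $w=p_\theta|\theta|$.

Let $S$ consist of the profiles with $|\theta|=\eta$, and let $T$ consist of the rest. Define
$$\xi(g)=\frac{g_1-g_2}2,\qquad\sigma(g)=\frac{g_1+g_2}2,\qquad\zeta=\frac{\sigma}{2\Lambda}.$$
Then $|\xi(v_\omega)|=p_\theta|\theta|$ and $|\zeta(v_\omega)|=p_\theta/(2\Lambda)$, so condition 1 holds with equality.

The profiles $(\theta,0)$ and $(\theta,1)$ have the same optimal decision and opposite columns. The columns for $\theta=\eta$ and $\theta=-\eta$ are independent. This gives condition 2.

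The profiles in $T$ can contribute any gap with $|\sigma|+2|\xi|\le3/4$. Those in $S$ always contribute a gap with $|\sigma|+2|\xi|\le1/4$. This gives condition 3, and Lemma 4 applies.

*(ii)* Encode the attributes as $a\in\{\pm1\}^m$, and let $Q$ be the law of the profile given $y=1$. Balance gives $v_{(x,a)}=2Q(x,a)\,a$.

For the upper bound, each $P\in\mathcal P$ has the form $M\Delta M^{-1}$, where $M$ has entries $\pm1$ and $\Delta$ is diagonal with entries $0$ or $1$. Hence $\|P\|_\infty\le m\cdot m\chi_m$, and Lemma 1 applies.

For the lower bound, use a single type, so that $\Omega=\{\pm1\}^m$. Choose a $\pm1$ matrix $M$ and indices $i,j$ with $|(M^{-1})_{ij}|=\chi_m$. Let $D$ negate coordinate $j$, and put
$$\xi(g)=(M^{-1}g)_i,\qquad\zeta(g)=\xi(Dg),\qquad\Lambda=2\chi_m-1.$$
Let $S$ consist of the columns of $M$ and their negatives, and let $T=DS$. Every sign vector satisfies $|\xi(a)-\zeta(a)|=2\chi_m$. It follows that
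$$|\xi|\le1\text{ and }|\zeta|\ge\Lambda\text{ on }S,\qquad|\zeta|\le1\text{ and }|\xi|\ge\Lambda\text{ on }T.$$

Let $\nu(a)=\max(1,|\xi(a)|)$. For a small $\epsilon>0$, let $Q=(1-\epsilon)\,\mathrm{Unif}(T)+\epsilon\,\mathrm{Unif}(\Omega)$. With a common normalizing constant, set
$$\mathbb P(a,y=1)\propto Q(a),\qquad\mathbb P(a,y=0)\propto Q(a)\big(1-\epsilon a_1a_2\nu(a)\big).$$
The optimum is $\pi_*=\mathbb 1[a_1=a_2]$. Both $Q$ and $\pi_*$ are invariant under $a\mapsto-a$, so the attributes are balanced and $\pi_*$ is fair. The excess loss has weights $w_a=2Q(a)\nu(a)$, and condition 1 follows.

The set $S$ consists of $m$ opposite pairs that span $\mathbb R^m$, and $\pi_*$ is constant on each pair. This gives condition 2. For $\epsilon\le1/2$, the profiles in $T$ can contribute any gap in $\frac1{2m}DM[-1,1]^m$. The other profiles contribute at most $2\epsilon$ in each coordinate. So condition 3 holds for small $\epsilon$, and Lemma 4 applies whenever $\Lambda>4$.

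It remains to estimate $\chi_m$. Cramer's rule and Hadamard's inequality give $\chi_m\le m^{m/2}$. Alon and Vũ (1997) prove that the largest absolute entry of the inverse of an invertible $n\times n$ matrix with entries $0$ or $1$ is $n^{(1/2+o(1))n}$. Let $C$ attain this value for $n=m-1$. The $\pm1$ matrix
$$\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2C\end{pmatrix}$$
has Schur complement $-2C$, so its inverse contains $-C^{-1}/2$ as a block. Hence $\chi_m=m^{(1/2+o(1))m}$. $\square$
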